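\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\pd}{\partial}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\OO}{\mathsf O}
\newcommand{\Op}{\mathsf O_p}
\newcommand{\TT}{\mathsf T}
\newcommand{\by}{\mathbf y}
\newcommand{\CC}{\mathcal C}
\allowdisplaybreaks
\title{\textbf{Optimal placement of finitely many sensors for linear parabolic SPDEs in two space dimensions with unknown damping}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A linear parabolic stochastic partial differential equation on the unit square, driven by a small $Q$-Wiener noise with an unknown damping parameter $\alpha>0$, is observed at $N$ times by $k$ point sensors. We determine how many sensors are needed and where to put them. The minimax rate for the diffusivity, optimized over all placements, is $\sqrt N$ for $\alpha<2k+1$, $\sqrt N/\log N$ for $\alpha=2k+1$, $N^{2k+3/2-\alpha}$ for $2k+1<\alpha<2k+3/2$, and $\sqrt{\log N}$ for $\alpha=2k+3/2$. For larger $\alpha$ there is no uniformly consistent estimator, however small the noise. These rates are attained by sensors in a corner of the square. If $k\ge2$ sensors must stay away from the boundary, the same result holds with $k-1$ in place of $2k$. The damping parameter itself needs one sensor up to $\alpha=7/2$ and exactly two beyond that value.

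\begin{center}\textbf{Keywords and phrases}\end{center}
Damping parameter, high frequency data, linear parabolic stochastic partial differential equations, minimax rate, sensor placement, small noise, Tur\'an type inequality
\end{abstract}

\section{Introduction}
Parabolic stochastic partial differential equations (SPDEs) model fields that diffuse under random forcing, such as sea surface and air temperatures \cite{North,PO}. An instrument that measures such a field can usually be read very often at little cost, while each additional instrument is expensive. It is therefore natural to ask how few instruments suffice to calibrate the model.

On $D=(0,1)^2$, we study the equation
\begin{equation}\label{spde}
\dd X_t=-A_\theta X_t\,\dd t+\epsilon\,\dd W_t^Q,\qquad
-A_\theta=\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0,
\end{equation}
for $t\in[0,1]$, with the Dirichlet boundary condition and a known noise level $\epsilon$. The noise is
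\begin{equation*}
W_t^Q=\sum_{l\in\mathbb N^2}\mu_l^{-\alpha/2}e_l\,w_l(t),\qquad \mu_l=\pi^2|l|^2+\mu_0.
\end{equation*}
Here the $e_l$ are the eigenfunctions of $A_\theta$ and the $w_l$ are independent standard Wiener processes. The coefficients of $A_\theta$, the parameter $\mu_0>-2\pi^2$, the damping parameter $\alpha>0$ and the initial value are unknown.

For inference on parabolic SPDEs, see Huebner and Rozovskii \cite{HR} and the survey by Cialenco \cite{Cia}. Temporal increments at a few points were used by Bibinger and Trabs \cite{BT}, Chong \cite{Chong}, and Cialenco and Huang \cite{CH}. Lower bounds were proved by Hildebrandt and Trabs \cite{HT} for one-dimensional grids, by Altmeyer \textit{et al}.\ \cite{ATW} for local averages, and by Pasemann and Reiss \cite{PR} for noisy observations of the whole field. Sensor placement for deterministic equations with measurement errors is treated by Uci\'nski \cite{Uci}.

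In two space dimensions, Tonaki \textit{et al}.\ \cite{TKU23} estimated the coefficients for known $\alpha\in(0,1)$, and Bossert \cite{Bos} estimated $\alpha$ in that range. Larger values of $\alpha$ were reached in \cite{TKU25,TKU26a,TKU26b} through triple increments, which are differences in $t$, $y$ and $z$ on an interior grid of order $N$ points. The closest work to ours is Tonaki \textit{et al}.\ \cite{TKU26c}, which treats \eqref{spde} with unknown $\alpha\in(0,3)$ and is motivated by the bias that appears when spatial observations are scarce. Its rate for $\theta_2$ is at best $N/\log N$. For $\alpha>2$ it is at best $N^{3-\alpha}/\log N$, so it degenerates at $\alpha=3$.

In this paper, we fix the number $k$ of spatial points and leave their positions to the statistician. We find the exact minimax rate for $\theta_2$ for every $k$ and every $\alpha>0$. Away from the boundary, each additional unit of damping costs one more sensor. In a corner, each sensor pays for two units. In particular, one sensor at $(N^{-1/2},N^{-1/2})$ estimates $(\alpha,\theta_2)$ at the rate $\sqrt N$ on the whole range $\alpha\in(0,3)$ of \cite{TKU26c}. For $\alpha\ge5/2$, this is faster than the rate proved there for $\theta_2$ with order $N$ sensors. Further sensors remove the restriction $\alpha<3$.

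The following picture explains the rates but is not used in the proofs. A cluster of sensors approximates a spatial derivative of some order $d$. For $\alpha-d\in(1,2)$, that derivative behaves in time like a Brownian motion plus a fractional Brownian motion with Hurst index $(\alpha-d)/2$, and only the fractional part carries $\theta_2$. Cheridito \cite{Che} showed that such a component cannot be separated once the index exceeds $3/4$. Chong \textit{et al}.\ \cite{CDM} found optimal rates in mixed models of this kind. Our task is to find the largest $d$ that $k$ sensors can reach and to prove that no configuration does better. We do this with an inequality of Tur\'an type (see Nazarov \cite{Naz}), which gives $d=2k$ in the whole square and $d=k-1$ in the interior. The difference is that between the Markov and Bernstein inequalities for polynomials.

Section \ref{sec2} fixes the setting. Section \ref{sec3} states the lower bound, constructs estimators that attain it, and then treats $\alpha$ alone. Section \ref{sec4} contains the proofs.

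\section{Preliminaries}\label{sec2}

\subsection{Eigenfunctions and eigenvalues}
Put $\kappa=\theta_1/\theta_2$ and $\eta=\eta_1/\theta_2$. For $l=(l_1,l_2)\in\mathbb N^2$ and $\by=(y,z)$, let
\begin{equation*}
s_l(\by)=2\sin(\pi l_1y)\sin(\pi l_2z),\qquad e_l(\by)=\ee^{-(\kappa y+\eta z)/2}s_l(\by).
\end{equation*}
The $e_l$ form an orthonormal basis of $L^2(D)$ with the weight $\ee^{\kappa y+\eta z}$. They satisfy $A_\theta e_l=\lambda_le_l$, where
\begin{equation}\label{eigen}
\lambda_l=\lambda_{1,1}+\pi^2\theta_2(|l|^2-2),\qquad
\lambda_{1,1}=\theta_2\Bigl(2\pi^2+\frac{\kappa^2+\eta^2}4\Bigr)-\theta_0 .
\end{equation}

\subsection{Parameter spaces}
We write $\vartheta=(\theta_2,\kappa,\eta,\lambda_{1,1},\mu_0)$. It ranges over a product $\Xi$ of nondegenerate compact intervals contained in $(0,\infty)\times\mathbb R^2\times(0,\infty)\times(-2\pi^2,\infty)$. The ranges of $\theta_2$, $\mu_0$ and $\zeta=\kappa+\eta$ are denoted by $\Xi_{\theta_2}$, $\Xi_{\mu_0}$ and $\Xi_\zeta$. The damping parameter lies in $\Xi_\alpha=[\underline\alpha,\overline\alpha]$, where $0<\underline\alpha<\overline\alpha<\infty$ are arbitrary.

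\subsection{Mild solution and coordinate processes}
With the independent Ornstein--Uhlenbeck processes $u_l(t)=\int_0^t\ee^{-\lambda_l(t-s)}\dd w_l(s)$, the mild solution is
\begin{equation}\label{mild}
X_t(\by)=\ee^{-tA_\theta}X_0(\by)+\epsilon\,\ee^{-(\kappa y+\eta z)/2}Z_t(\by),\qquad
Z_t=\sum_{l\in\mathbb N^2}\mu_l^{-\alpha/2}u_l(t)s_l .
\end{equation}

\subsection{Observations}
Let $\Delta=1/N$ and $t_i=i\Delta$. A \emph{design} consists of $k$ distinct deterministic points $\by_1,\dots,\by_k$, which may depend on $N$. The data are
\begin{equation*}
\{X_{t_i}(\by_j):1\le i\le N,\ 1\le j\le k\},
\end{equation*}
and $k$ is fixed as $N\to\infty$. We consider two settings, each with its own integer $d$.
\begin{description}
\item[{[F]}] Free placement: $\by_j\in D$, and $d=2k$.
\item[{[I]}] Interior placement: $\by_j\in[b,1-b]^2$ for a fixed $b\in(0,1/2)$, and $d=k-1$.
\end{description}

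\subsection{Some notation}
Throughout, $\beta=\alpha-d$ and
\begin{equation*}
R_N(\beta)=
\begin{cases}
\sqrt N,&\beta<1,\\
\sqrt N/\log N,&\beta=1,\\
N^{3/2-\beta},&1<\beta<3/2,\\
\sqrt{\log N},&\beta=3/2,\\
1,&\beta>3/2.
\end{cases}
\end{equation*}

\section{Main results}\label{sec3}
The upper bounds use the following conditions.
\begin{description}
\item[{[A]}] $X_0$ is deterministic and lies in a fixed ball of $L^2(D)$ centred at $0$.
\item[{[B]}] $N^{-a_0}\le\epsilon\le1$ for a known constant $a_0\ge0$.
\end{description}
No smoothness of $X_0$ is required, and $\epsilon$ need not tend to zero. The balance condition of \cite{TKU26c} implies [B] with $a_0=2$ for large $N$. Consistency and the symbol $\Op$ are always understood for each fixed $\alpha$, uniformly in $\vartheta\in\Xi$ and in $(X_0,\epsilon)$ satisfying [A] and [B].

\subsection{Lower bound for $\theta_2$}
\begin{thm}\label{th1}
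Let $k\ge1$ and $\alpha>0$, and consider [F] or [I]. Fix $(\kappa,\eta,\lambda_{1,1},\mu_0)$, and let $X_0$ be any fixed multiple of $e_{1,1}$. There is $c_0>0$ such that, for all $N\ge2$, all $\epsilon>0$, every design and every estimator $T$,
\begin{equation*}
\sup_{\theta_2\in\Xi_{\theta_2}}\PP\bigl(R_N(\alpha-d)\,|T-\theta_2|\ge c_0\bigr)\ge\frac13 .
\end{equation*}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] In this submodel, $\theta_0$ is a nonconstant affine function of $\theta_2$ by \eqref{eigen}. The same bound therefore holds for $\theta_0$, for $\theta_1$ if $\kappa\ne0$, and for $\eta_1$ if $\eta\ne0$.
\item[(ii)] The theorem covers $X_0=3e_{1,1}$, the initial value in the simulations of \cite{TKU26c}. Initial values with several modes can carry more information as $\epsilon\to0$. The minimax rate refers to the worst case under [A].
\end{itemize}
\end{rmk}

\subsection{Estimation of $\alpha$ and $\theta_2$}
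Assume $d\ge1$, which means $k\ge2$ in setting [I], and let $N$ be large. Put $\delta=\sqrt\Delta$. Let $(\bar x,\omega)=(0,2)$ in [F] and $(\bar x,\omega)=(1/2,1)$ in [I]. We use the following sensors and weights:
\begin{equation}\label{design}
\by_j=(x_j,x_j),\qquad x_j=\bar x+\Bigl(\frac d2-k+j\Bigr)\delta,\qquad
\omega_j=\omega(-1)^{k-j}\binom d{k-j}.
\end{equation}
In [F], the sensors are simply $(j\delta,j\delta)$, $1\le j\le k$.

For $c\in\mathbb R^k$, set $Y_i(c)=\epsilon^{-1}\sum_jc_jX_{t_i}(\by_j)$ and $\nabla_mY_i=Y_{i+m}-Y_i$. Fix an integer $q\ge2(a_0+\overline\alpha+1)$, and let $\mathcal I=\mathbb N\cap[N/2,3N/4]$. Define
\begin{align*}
S(c,c')&=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\nabla_1^qY_i(c)\,\nabla_1^qY_i(c'),\qquad S(c)=S(c,c),\\
\CC_{m,h}(c)&=\frac{(-1)^q}{|\mathcal I|}\sum_{i\in\mathcal I}\nabla_m^qY_i(c)\,\nabla_m^qY_{i+(q+h)m}(c).
\end{align*}
Differences of high order, as in Istas and Lang \cite{IL}, suppress the initial value. Products over disjoint time intervals, as in \cite{CDM}, remove the Brownian component from the mean. The idea of identifying $\theta_2$ at a fixed ratio $\delta/\sqrt\Delta$ comes from \cite{HT}.

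The unknown exponential factor in \eqref{mild} can spoil the cancellation produced by the weights $\omega_j$. We restore the cancellation by least squares:
\begin{equation*}
c(\zeta')=\bigl(\omega_j\ee^{\zeta'(x_j-\bar x)/2}\bigr)_{j=1}^k,\qquad
\widehat\zeta=\mathop{\rm argmin}_{\zeta'\in\Xi_\zeta}S(c(\zeta')),\qquad \widehat c=c(\widehat\zeta).
\end{equation*}
All minimizers are chosen measurably. Let $\widehat\CC_h=\CC_{1,h}(\widehat c)$ for $1\le h\le\log_2N$, and $\widehat\CC_h=0$ for larger $h$.

For $\xi\in\mathbb R^2$, put $\chi_\pm(\xi)=(2\sin\frac{\xi_1\pm\xi_2}2)^d$ and
\begin{equation*}
P=(\chi_--\chi_+)^2\ \text{ in [F]},\qquad P=\tfrac12(\chi_-^2+\chi_+^2)\ \text{ in [I]}.
\end{equation*}
For $h\ge1$, define
\begin{equation*}
g_h(x)=\frac{(1-\ee^{-x})^{2q}\ee^{-hx}}{2x},\qquad
\Psi_h(\alpha,\theta_2)=\frac1{\pi^2}\int_{(0,\infty)^2}|\xi|^{-2\alpha}P(\xi)g_h(\theta_2|\xi|^2)\,\dd\xi .
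\end{equation*}
If $\widehat\CC_1>\Delta^{d+3/2}\log N$, we use the minimum contrast estimator
\begin{equation}\label{est1}
(\widehat\alpha,\widehat\theta_2)=\mathop{\rm argmin}_{(\alpha',\theta')\in\Xi_\alpha\times\Xi_{\theta_2}}
\sum_{h\ge1}2^{-h}\biggl(\frac{\widehat\CC_h}{\widehat\CC_1}-\frac{\Psi_h(\alpha',\theta')}{\Psi_1(\alpha',\theta')}\biggr)^2 .
\end{equation}

The opposite event corresponds to $\beta=3/2$, where many time scales must be pooled. Let $P_0$ be the nonzero homogeneous polynomial obtained from $P$ by replacing $\chi_\pm$ with $(\xi_1\pm\xi_2)^d$. With $J=\lfloor(\log_2N)/4\rfloor$, put
\begin{equation*}
\overline\CC=\frac1J\sum_{j=J+1}^{2J}\frac{\CC_{2^j,1}(\widehat c)}{\Delta^d(2^j\Delta)^{3/2}},\qquad
\psi=\frac1{\pi^2}\int_{(0,\infty)^2}|\xi|^{-2d-3}P_0(\xi)g_1(|\xi|^2)\,\dd\xi .
\end{equation*}
Let $\iota_j$ be the $j$th unit vector. Set $\widehat\sigma=1$ in [F] and $\widehat\sigma=(S(\iota_k)/S(\iota_1))^{1/(2d\delta)}$ in [I]. If $\widehat\CC_1\le\Delta^{d+3/2}\log N$, we use
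\begin{equation}\label{est2}
\widehat\alpha=d+\frac32,\qquad \widehat\theta_2=\Bigl(\frac{\overline\CC}{\widehat\sigma\psi}\Bigr)^2 .
\end{equation}

\begin{thm}\label{th2}
Consider [F] with $k\ge1$ or [I] with $k\ge2$, and assume [A] and [B]. For the design \eqref{design} and every $\alpha\in\Xi_\alpha$ with $\alpha\le d+3/2$,
\begin{equation*}
R_N(\alpha-d)\begin{pmatrix}\widehat\alpha-\alpha\\ \widehat\theta_2-\theta_2\end{pmatrix}=\Op(1)\qquad\text{as }N\to\infty .
\end{equation*}
Together with Theorem \ref{th1}, this shows that $R_N(\alpha-d)$ is the minimax rate for $\theta_2$ over all designs and all estimators.
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] The lower bound allows $\alpha$ to be known, whereas the design and the estimator do not use it. Thus, for each fixed $\alpha$, the factor $\log N$ that is lost in \cite{TKU26b,TKU26c} when $\alpha$ is unknown is not lost here. We do not claim uniformity in $\alpha$.
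\item[(ii)] Let $\kappa=\eta=0$ and extend $X_t$ oddly across both axes. Four times the temporal increment at $(\delta,\delta)$ is then the triple increment over $[-\delta,\delta]^2$. This is why a single corner sensor attains $\sqrt N$ on exactly the range $\alpha<3$ of the triple increment method.
\item[(iii)] For one interior sensor, $P$ is constant and the contrast does not depend on $\theta_2$. In that case we prove only the lower bound.
\end{itemize}
\end{rmk}

\subsection{Estimation of $\alpha$ alone}
The number of sensors needed for $\theta_2$ grows linearly with $\alpha$. The number needed for $\alpha$ stays bounded.

\begin{thm}\label{th3}
\begin{enumerate}
\item[(1)] Let $k=1$. Suppose that $\overline\alpha>7/2$ in [F], or $\overline\alpha>3/2$ in [I]. There are $\alpha<\alpha'$ in $\Xi_\alpha$ with the following property. For every $N$, $\epsilon$ and design, there are $\vartheta,\vartheta'\in\Xi$ such that the laws of the data under $(\alpha,\vartheta)$ and $(\alpha',\vartheta')$, with $X_0=0$, are within $1/3$ in total variation. Hence $\alpha$ has no consistent estimator.
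\item[(2)] Under [A] and [B], the two sensors $(1/4,1/4)$ and $(3/4,3/4)$ admit an estimator of $\alpha$ that is consistent for every $\alpha\in\Xi_\alpha$.
\end{enumerate}
\end{thm}

Table \ref{tab} collects the sensor counts that follow from the three theorems.
\begin{table}[h]
\caption{Least number of sensors. The last column assumes $\underline\alpha>3/2$.}\label{tab}
\begin{center}
\begin{tabular}{lcc}\hline
Task & Free placement & Interior placement\\ \hline
$\theta_2$ consistently & $1\vee\lceil(2\alpha-3)/4\rceil$ & $\lceil\alpha-1/2\rceil$\\
$\theta_2$ at the rate $\sqrt N$ & $1\vee\lfloor(\alpha+1)/2\rfloor$ & $\lfloor\alpha\rfloor+1$\\
$\alpha$ consistently & $1$ if $\overline\alpha\le7/2$, otherwise $2$ & $2$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Proofs}\label{sec4}
The constants in $\lesssim$, $\asymp$ and $\OO$ may depend on $k$, $b$, $q$, $\alpha$, the parameter spaces and the constants in [A] and [B]. They never depend on $N$, $\epsilon$ or the design. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Symmetric matrices are ordered as quadratic forms. Lemmas \ref{lem_sine}--\ref{lem_id} are proved in Subsection \ref{aux}.

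We have $\lambda_l\asymp\mu_l\asymp|l|^2$. Splitting the sums at $|l|=\tau^{-1/2}$ gives, for $0<\tau\le1$,
\begin{align}
\sum_l|l|^{-2\gamma}\min\{\tau|l|^2,(\tau|l|^2)^{-1}\}&\lesssim\tau^{\gamma-1}\qquad(0<\gamma<2),\label{sum1}\\
\sum_l|l|^{-2\gamma}\min\{\tau|l|^2,1\}&\lesssim\tau^{\gamma-1}\qquad(1<\gamma<2).\label{sum2}
\end{align}

\subsection{Proof of Theorem \ref{th1}}
In the submodel of the theorem, $\ee^{-tA_\theta}X_0=\ee^{-\lambda_{1,1}t}X_0$ does not depend on $\theta_2$. By \eqref{mild}, the data are equivalent to the $N$ increments of the vector $(Z_t(\by_j))_{j\le k}$.

Let $\mathbf s_l=(s_l(\by_j))_{j\le k}$. For an integer $n\ge k$ to be chosen, put
\begin{equation*}
H_n=\sum_{l\in[n]^2}\mu_l^{-\alpha}\mathbf s_l\mathbf s_l^\TT,\qquad v_l=\mu_l^{-\alpha/2}H_n^{-1/2}\mathbf s_l .
\end{equation*}
The matrix $H_n$ is positive definite by Lemma \ref{lem_sine}, and it does not depend on $\theta_2$. We have
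\begin{equation}\label{vl}
\sum_{l\in[n]^2}v_lv_l^\TT=I,\qquad |v_l|^2=\mu_l^{-\alpha}\sup_{c\ne0}\frac{(c^\TT\mathbf s_l)^2}{c^\TT H_nc}.
\end{equation}
Multiply each increment by $H_n^{-1/2}$. The resulting vector is centred Gaussian. With $G$ as in Lemma \ref{lem_ou}, its covariance and the $\theta_2$-derivative of the covariance are
\begin{equation*}
\Sigma=\sum_lG(\lambda_l)\otimes v_lv_l^\TT,\qquad
\dot\Sigma=\sum_l\dot\lambda_lG'(\lambda_l)\otimes v_lv_l^\TT ,
\end{equation*}
where $0\le\dot\lambda_l=\pi^2(|l|^2-2)\le\lambda_l/\theta_2$. Both series converge uniformly in $\theta_2$ by Lemma \ref{lem_ou}-(1). The Fisher information is $\mathcal J=\frac12\|B\|_F^2$ with $B=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$. We claim that
\begin{equation}\label{fisher}
\sup_{\theta_2\in\Xi_{\theta_2}}\mathcal J\lesssim R_N(\beta)^2 .
\end{equation}

\noindent\textbf{The case $\beta<1$.}
Lemma \ref{lem_ou}-(1) gives $\|B\|\le2/\theta_2$. Hence $\mathcal J\lesssim N$. This holds for every $\beta$, so we may assume below that $N$ is large.

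\medskip\noindent\textbf{The case $\beta>1$.}
Take $n=k$ and $\gamma=\beta\wedge\frac74$. By \eqref{vl} and Lemma \ref{lem_sine}, $|v_l|^2\lesssim|l|^{-2\beta}\le|l|^{-2\gamma}$. By \eqref{vl} and Lemma \ref{lem_ou}-(2), the modes in $[k]^2$ alone give $\Sigma\gtrsim\Delta I$. Put $h=|i-i'|+1$. By Lemma \ref{lem_ou}-(3) and \eqref{sum1}, the $k\times k$ block $(i,i')$ of $\dot\Sigma/\Delta$ has norm $\lesssim h^{-1}(h\Delta)^{\gamma-1}$. Therefore
\begin{equation}\label{hs}
\mathcal J\lesssim\Delta^{-2}\|\dot\Sigma\|_F^2\lesssim N^{3-2\gamma}\sum_{h=1}^Nh^{2\gamma-4}.
\end{equation}
The right side has order $N^{3-2\beta}$, $\log N$ or $1$ according as $\beta<3/2$, $\beta=3/2$ or $\beta>3/2$.

\medskip\noindent\textbf{The case $\beta=1$.}
Take $n=\lfloor N^{1/8}\rfloor$. Let $p(l)=c^\TT\mathbf s_l$ and $l\notin[n]^2$. Since $\alpha=d+1$, Lemma \ref{lem_sine} gives
\begin{equation*}
|l|^{-2d}p(l)^2\lesssim m^{-2\alpha}\sum_{l'\in[m]^2}p(l')^2\qquad(k\le m\le n).
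\end{equation*}
Sum this over the powers of two $m\in[k,n]$. There are $\asymp\log N$ of them, and the right sides add up to $\OO(c^\TT H_nc)$. Thus
\begin{equation*}
|v_l|^2\lesssim\frac1{|l|^2\log N}\quad(l\notin[n]^2),\qquad\text{while}\qquad\sum_{l\in[n]^2}|v_l|^2=k .
\end{equation*}
By Lemma \ref{lem_ou}-(3) and \eqref{sum1}, the block $(i,i')$ of $\dot\Sigma/\Delta$ has norm $\lesssim(h\log N)^{-1}+n^2\Delta$. Hence
\begin{equation*}
\Delta^{-2}\|\dot\Sigma\|_F^2\lesssim N/(\log N)^2+n^4\lesssim N/(\log N)^2 .
\end{equation*}

Cut $[N]$ into $\OO(\sqrt N)$ intervals of at most $\sqrt N$ integers. Let $E_0\subset\mathbb R^N$ consist of the vectors with sum zero on each interval. Then $E=E_0\otimes\mathbb R^k$ has codimension $\OO(\sqrt N)$. For $l\in[n]^2$ we have $\lambda_l\sqrt N\Delta\lesssim N^{-1/4}$. Lemma \ref{lem_ou}-(2) and \eqref{vl} therefore give $x^\TT\Sigma x\ge\Delta|x|^2/4$ for $x\in E$.

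Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}E$. Then $\|\Sigma^{-1/2}\Pi\|^2\le4/\Delta$, so $\|\Pi B\Pi\|_F\le4\|\dot\Sigma\|_F/\Delta$. The matrix $B-\Pi B\Pi$ has bounded operator norm and rank $\OO(\sqrt N)$. Thus $\mathcal J\lesssim N/(\log N)^2+\sqrt N$, which completes the proof of \eqref{fisher}.

\medskip
By the Schwarz inequality, the total variation distance between the laws at $\theta_2$ and $\theta_2'$ is at most $\frac12|\theta_2-\theta_2'|\sup\sqrt{\mathcal J}$. For small $c_0$, two points of $\Xi_{\theta_2}$ at distance $2c_0/R_N(\beta)$ therefore give laws within $1/3$ of each other. The two error probabilities of $T$ then add up to at least $2/3$. \qed

\subsection{Proof of Theorem \ref{th2}}
Step 1 and Lemma \ref{lem_quad} are valid for every design.

\medskip\noindent\textbf{Step 1: reduction to the stationary solution.}
On an enlarged probability space, write $u_l(t)=\bar u_l(t)-\ee^{-\lambda_lt}\bar u_l(0)$ with independent stationary Ornstein--Uhlenbeck processes $\bar u_l$. Then
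\begin{equation*}
\epsilon^{-1}X_t=\overline X_t+\ee^{-tA_\theta}f,\qquad
\overline X_t=\sum_l\mu_l^{-\alpha/2}\bar u_l(t)e_l,\qquad f=\epsilon^{-1}X_0-\overline X_0 ,
\end{equation*}
and $\|f\|_{L^2}=\Op(N^{a_0})$. The eigenfunction expansion gives $|\pd_t^q\ee^{-tA_\theta}f(\by)|\lesssim\|f\|_{L^2}$ for $t\ge1/2$. For steps $m\le\sqrt N$, the $q$th differences of this term are thus uniformly $\Op(N^{a_0-q/2})=\Op(\Delta^{\alpha+1})$. Also $N^{-1}\sum_{i\le N}|\overline X_{t_i}(\by_j)|=\Op(1)$.

Replacing $\epsilon^{-1}X$ by $\overline X$ consequently changes $S$ and all the $\CC_{m,h}$ that we use by $\Op(\Delta^{\alpha+1})$. This is uniform in $m$, $h$ and bounded weight vectors, and it is smaller than every error term below. We keep the same symbols for the stationary versions, so that
\begin{equation*}
Y_i(c)=\sum_l\mu_l^{-\alpha/2}p_c(l)\bar u_l(t_i),\qquad p_c(l)=\sum_jc_je_l(\by_j).
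\end{equation*}
The vector $\widehat c$ is not redefined, so it now minimizes $S$ up to $\Op(\Delta^{\alpha+1})$.

The covariance of $\bar u_l$ is $\ee^{-\lambda_l|t-s|}/(2\lambda_l)$. Taking differences in both variables gives
\begin{equation}\label{mean}
\gamma_{m,h}(c):=\EE[\CC_{m,h}(c)]=\tau\sum_l\mu_l^{-\alpha}p_c(l)^2g_h(\tau\lambda_l),\qquad\tau=m\Delta .
\end{equation}

\noindent\textbf{Step 2: fluctuations.}
The quadratic form
\begin{equation*}
V(c)=\sum_l\mu_l^{-\alpha}p_c(l)^2(\Delta\wedge\lambda_l^{-1})
\end{equation*}
is positive definite by Lemma \ref{lem_sine}.

\begin{lem}\label{lem_quad}
For a deterministic matrix $M$, let $\mathcal Q(c)=\sum_{i,i'}M_{ii'}\nabla_1Y_i(c)\nabla_1Y_{i'}(c)$. Then
\begin{equation*}
\EE\biggl[\sup_{c\ne0}\frac{|\mathcal Q(c)-\EE[\mathcal Q(c)]|^2}{V(c)^2}\biggr]\lesssim\|M\|_F^2 .
\end{equation*}
For $\mathcal Q=S$ and $\mathcal Q=\CC_{1,h}$, the right side is $\OO(1/N)$ uniformly in $h$. Moreover, $\EE[S(c)]\asymp V(c)$.
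\end{lem}
\begin{proof}
By Lemma \ref{lem_ou}-(1), the covariance matrix of $(\nabla_1Y_i(c))_i$ has norm at most $2V(c)$. The Gaussian quadratic form $\mathcal Q(c)$ therefore has variance at most $8\|M\|_F^2V(c)^2$. Take a $V$-orthonormal basis $(c^{(j)})$ of $\mathbb R^k$. By polarization, the supremum is controlled by the values of $\mathcal Q-\EE[\mathcal Q]$ at the finitely many vectors $c^{(j)}+c^{(j')}$. This proves the first claim.

The matrices of $S$ and $\CC_{1,h}$ have $\OO(N)$ nonzero entries, each $\OO(1/N)$. Finally, the variance of a $q$th difference of $\bar u_l$ with step $\Delta$ is $\OO(\Delta\wedge\lambda_l^{-1})$ by Lemma \ref{lem_ou}-(1). It is at least the variance $(1-\ee^{-2\lambda_l\Delta})/(2\lambda_l)$ of the last innovation, which has the same order.
\end{proof}

We now specialize to the design \eqref{design}. Put $c^*=c(\zeta)$, $\sigma=\ee^{-\zeta\bar x}$ and
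\begin{equation*}
f_l(x)=s_l(x,x)=\cos(\pi(l_1-l_2)x)-\cos(\pi(l_1+l_2)x).
\end{equation*}
Let $\mathsf Df=\sum_{j=0}^d(-1)^j\binom djf(\bar x+(d/2-j)\delta)$ be the central difference of order $d$. Then $p_{c^*}(l)=\sqrt\sigma\,\mathsf Df_l$. In [F], this uses that $f_l$ is even and $f_l(0)=0$, so that $k$ sensors supply all $2k+1$ nodes.

The operator $\mathsf D$ maps $\cos(ax)$ to $(2\sin(a\delta/2))^d\cos(a\bar x+d\pi/2)$. Let $\Lambda$ denote the class of $l$ modulo $2\mathbb Z^2$. It follows that $p_{c^*}(l)^2=\sigma P_\Lambda(\pi\delta l)$, where
\begin{equation*}
P_\Lambda=(\chi_--\chi_+)^2\ \text{ in [F]},\qquad
P_\Lambda=\mathbf 1_{\{l_1+l_2+d\text{ even}\}}(\chi_--(-1)^{l_2}\chi_+)^2\ \text{ in [I]}.
\end{equation*}
In both settings, the average of $P_\Lambda$ over the four classes is $P$. Since $|p_{c^*}(l)|\lesssim1\wedge(\delta|l|)^d$, splitting at $|l|=1/\delta$ gives
\begin{equation*}
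V(c^*)\lesssim V_N:=\begin{cases}\Delta^\alpha,&\beta<1,\\ \Delta^\alpha\log N,&\beta=1,\\ \Delta^{d+1},&\beta>1.\end{cases}
\end{equation*}
By Lemma \ref{lem_quad}, with probability tending to one, $S(c)\asymp V(c)$ for all $c$ at once. We also have $S(\widehat c)\le S(c^*)+\Op(\Delta^{\alpha+1})$. This proves the first of the bounds
\begin{equation}\label{chat}
V(\widehat c)=\Op(V_N),\qquad|\widehat c-c^*|\lesssim\delta .
\end{equation}
The second holds because $\Xi_\zeta$ is bounded and $|x_j-\bar x|\lesssim\delta$.

\medskip\noindent\textbf{Step 3: the case $\beta<3/2$.}
By \eqref{chat}, $p_{\widehat c}(l)^2=\sigma P_\Lambda(\pi\delta l)+\OO(\delta)$ uniformly in $l$. Insert this into \eqref{mean}, and apply Lemma \ref{lem_riem} with $F=P_\Lambda$ and $F=1$. Uniformly in $h$,
\begin{equation*}
\gamma_{1,h}(\widehat c)=\Delta^\alpha\bigl(\sigma\Psi_h(\alpha,\theta_2)+\OO(\delta)\bigr).
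\end{equation*}
Lemma \ref{lem_quad} and \eqref{chat} now yield, for every $\beta$,
\begin{equation}\label{main}
\sum_{h\ge1}2^{-h}\bigl(\Delta^{-\alpha}\widehat\CC_h-\sigma\Psi_h(\alpha,\theta_2)\bigr)^2
=\Op\Bigl(\frac{V_N^2}{N\Delta^{2\alpha}}\Bigr).
\end{equation}
Here the terms with $h>\log_2N$ contribute $\OO(1/N)$, since $0<\Psi_h\le\Psi_1$.

For $\beta<3/2$, the right side of \eqref{main} is $\Op(R_N(\beta)^{-2})$. Hence, with probability tending to one, $\widehat\CC_1\asymp\Delta^\alpha$ and the estimator is \eqref{est1}. Dividing by $\widehat\CC_1$, we see that the contrast at the true value is $\Op(R_N(\beta)^{-2})$. The same is then true at the minimizer. The triangle inequality and Lemma \ref{lem_id} give the assertion.

\medskip\noindent\textbf{Step 4: the case $\beta=3/2$.}
Now \eqref{main} gives $\widehat\CC_1=\Op(\Delta^{d+3/2})$. So the estimator is \eqref{est2} with probability tending to one, and it suffices to prove
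\begin{equation}\label{goal}
\overline\CC=\sigma\psi\sqrt{\theta_2}+\Op((\log N)^{-1/2}),\qquad\widehat\sigma=\sigma+\Op(\delta).
\end{equation}

We first control $c^\circ=\widehat c-c^*$. By \eqref{chat}, $V(c^\circ)=\Op(\Delta^{d+1})$. Thus $p_{c^\circ}(l)=\Op(\delta^d)$ for each fixed $l$. Choose a finite set $L\subset\mathbb N^2$ such that the vectors $(f_l^{(j)}(\bar x))_{0\le j<d}$, $l\in L$, form a basis of the span of all such vectors. For every $l$, we can then write
\begin{equation*}
f_l=\sum_{l'\in L}a_{l,l'}f_{l'}+r_l,\qquad|a_{l,l'}|\lesssim|l|^{d-1},
\end{equation*}
where the derivatives of $r_l$ of order less than $d$ vanish at $\bar x$. Taylor's formula gives $|r_l(x_j)|\lesssim(\delta|l|)^d$. Since $|c^\circ|\lesssim\delta$, we obtain, uniformly in $l$,
\begin{equation*}
|p_{c^\circ}(l)|\le\Op(1)\,(\delta|l|)^d(|l|^{-1}+\delta).
\end{equation*}

Let $m=2^j$ with $J<j\le2J$, and put $\tau=m\Delta$ and $\xi=\pi\sqrt\tau\,l$. The last bound implies
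\begin{equation*}
m^dp_{\widehat c}(l)^2=\sigma m^dP_\Lambda(\xi/\sqrt m)+\Op(1)\sqrt\tau\,(1+|\xi|^2)^d ,
\end{equation*}
uniformly in $l$ and $m$. The functions $m^dP_\Lambda(\cdot/\sqrt m)$ and $(1+|\cdot|^2)^d$ satisfy the hypothesis of Lemma \ref{lem_riem} uniformly in $m$. Moreover, $m^dP(\xi/\sqrt m)=P_0(\xi)+\OO(|\xi|^{2d+2}/m)$. By \eqref{mean} and the homogeneity of $P_0$,
\begin{equation}\label{meancrit}
\frac{\gamma_{m,1}(\widehat c)}{\Delta^d\tau^{3/2}}=\sigma\psi\sqrt{\theta_2}+\Op(\sqrt\tau+m^{-1})=\sigma\psi\sqrt{\theta_2}+\Op(N^{-1/4}),
\end{equation}
uniformly in these $m$.

Next, $\nabla_m^qY_i$ is a combination of $qm$ consecutive first differences with bounded coefficients. The entries of the matrix of $\CC_{m,1}$ are therefore $\lesssim m\Delta\mathbf 1_{\{|i-i'|\le(2q+1)m\}}$. Let $M$ be the matrix of the quadratic form whose value at $\widehat c$ is $\overline\CC$. Summing a geometric series, we get
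\begin{equation*}
|M_{ii'}|\lesssim\frac{(1+|i-i'|)^{-1/2}}{J\Delta^{d+1/2}},\qquad
\|M\|_F^2\lesssim\frac{N\log N}{J^2\Delta^{2d+1}}\lesssim\frac1{V_N^2\log N}.
\end{equation*}
Lemma \ref{lem_quad}, \eqref{chat} and \eqref{meancrit} prove the first part of \eqref{goal}.

In [F], $\widehat\sigma=\sigma=1$. In [I], put $c'=\ee^{\zeta x_1/2}\iota_1$ and $c''=\ee^{\zeta x_k/2}\iota_k$. Since $x_k-x_1=d\delta$,
\begin{equation*}
\widehat\sigma=\sigma\bigl(S(c'')/S(c')\bigr)^{1/(2d\delta)}.
\end{equation*}
As $x_k=1-x_1$, we have $f_l(x_k)^2=f_l(x_1)^2$, and so $\EE[S(c'')]=\EE[S(c')]\asymp\Delta$. As $\alpha\ge5/2$, we have $V(c''+c')\lesssim\Delta$ and $V(c''-c')\lesssim\Delta\delta^2\sum_l|l|^{2-2\alpha}\lesssim\Delta^2$. The polarized form of Lemma \ref{lem_quad} gives
\begin{equation*}
S(c'')-S(c')=S(c''-c',c''+c')=\Op(N^{-1/2}\Delta^{3/2}).
\end{equation*}
Thus $S(c'')/S(c')=1+\Op(\Delta)$, and the second part of \eqref{goal} follows. \qed

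\subsection{Proof of Theorem \ref{th3}}
\noindent\textbf{Proof of (1).}
Fix $\alpha_1\in\Xi_\alpha$ with $d+3/2<\alpha_1<\overline\alpha$, and fix $\gamma$ with $3/2<\gamma<2\wedge(\alpha_1-d)$. Only $\alpha\in[\alpha_1,\overline\alpha]$ and $\mu_0$ will vary. Put
\begin{equation*}
b_l=\mu_l^{-\alpha}\,s_l(\by_1)^2/s_{1,1}(\by_1)^2,\qquad K(\alpha,\mu_0)=\sum_lb_l .
\end{equation*}
By Lemma \ref{lem_sine}, $s_l(\by_1)^2/s_{1,1}(\by_1)^2\lesssim|l|^{2d}$, so $|\pd_\alpha K|\lesssim1$. The term $l=(1,1)$ gives $-\pd_{\mu_0}K\gtrsim1$. Consider the level curve of $K$ that starts at $\alpha_1$ and the midpoint of $\Xi_{\mu_0}$. It is a graph $\mu_0(\alpha)\in\Xi_{\mu_0}$ of bounded slope over an interval $[\alpha_1,\alpha_1+c_1]$, where $c_1>0$ does not depend on $\by_1$.

Let a dot denote differentiation along this curve. Then $\sum_l\dot b_l=0$ and $|\dot b_l|\lesssim|l|^{-2\gamma}$. The data are equivalent to the increments of $Z_t(\by_1)/s_{1,1}(\by_1)$, whose covariance satisfies
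\begin{equation*}
\Sigma=\sum_lb_lG(\lambda_l)\gtrsim\Delta I,\qquad\dot\Sigma=\sum_l\dot b_l\,(G(\lambda_l)-\Delta I).
\end{equation*}
By Lemma \ref{lem_ou}-(3) and \eqref{sum2}, the bound \eqref{hs} holds for this family. Since $\gamma>3/2$, its Fisher information is bounded uniformly in $N$ and $\by_1$. We take $\alpha=\alpha_1$ and a fixed $\alpha'$ close enough to $\alpha_1$.

\medskip\noindent\textbf{Proof of (2).}
Let $\by_1=(1/4,1/4)$ and $\by_2=(3/4,3/4)$, so that $s_l(\by_2)=(-1)^{l_1+l_2}s_l(\by_1)$. For $\alpha>1$, put
\begin{equation*}
K_j(\alpha,\mu_0)=\sum_l\mu_l^{-\alpha}s_l(\by_1)s_l(\by_j),\qquad j=1,2.
\end{equation*}
We first show that $(\alpha,\mu_0)\mapsto(K_1,K_2)$ is injective. We have
\begin{equation*}
K_j=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}\ee^{-\mu_0t}h_j(t)^2\,\dd t,\qquad
h_j(t)=\sum_{n\ge1\text{ odd}}\bigl(\ee^{-\pi^2n^2t}-2(-1)^j\ee^{-4\pi^2n^2t}\bigr).
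\end{equation*}
Let $\Theta_2,\Theta_3,\Theta_4$ be the Jacobi theta constants with nome $\mathsf q=\ee^{-4\pi^2t}$. Then $2h_j=\Theta_2-(-1)^j(\Theta_3-\Theta_4)$. We use the classical identities \cite[Chapter 21]{WW}
\begin{equation*}
\Theta_2^4=\Theta_3^4-\Theta_4^4,\qquad
\varrho:=\frac{\Theta_4}{\Theta_3}=\prod_{n\ge1}\Bigl(\frac{1-\mathsf q^{2n-1}}{1+\mathsf q^{2n-1}}\Bigr)^2 .
\end{equation*}
They show that $\varrho\in(0,1)$ is strictly increasing in $t$ and that
\begin{equation*}
\Bigl(\frac{\Theta_3-\Theta_4}{\Theta_2}\Bigr)^4=\frac{(1-\varrho)^3}{1+\varrho+\varrho^2+\varrho^3}.
\end{equation*}
Hence $h_2/h_1$ is positive and strictly increasing.

Suppose that two distinct pairs $(\alpha,\mu_0)$ and $(\alpha',\mu_0')$ have the same $(K_1,K_2)$. The difference $K_1-K_2$ is a sum of nonnegative terms over $l$ with $l_1+l_2$ odd, and for these $\mu_l>3\pi^2>1$. So it is strictly decreasing in both parameters, and we may assume $\alpha<\alpha'$ and $\mu_0>\mu_0'$. Now $K_2/K_1$ is the mean of $(h_2/h_1)^2$ under the probability density proportional to $t^{\alpha-1}\ee^{-\mu_0t}h_1(t)^2$. Passing to the primed pair reweights this density by the strictly increasing function $t^{\alpha'-\alpha}\ee^{(\mu_0-\mu_0')t}$. Two strictly increasing functions have positive covariance, so the mean strictly increases. This contradiction proves injectivity.

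Put $S_{jj'}=S(\iota_j,\iota_{j'})/(\Delta\binom{2q-2}{q-1})$. If $S_{11}>\sqrt{\log N}$, let $\widetilde\alpha=1-\log S_{11}/\log N$. Otherwise, let $\widetilde\alpha$ be the first coordinate of a minimizer over $(1,\overline\alpha+1]\times\Xi_{\mu_0}$ of the distance from $(K_1,K_2)$ to
\begin{equation*}
(\widehat K_1,\widehat K_2)=\bigl(S_{11}^{3/2}S_{22}^{-1/2},\ S_{12}S_{11}/S_{22}\bigr).
\end{equation*}
Note that $s_l(\by_1)^2=1$ when $l_1$ and $l_2$ are odd. Hence $K_1\to\infty$ as $\alpha\downarrow1$, and a minimizer exists.

Let $\alpha\le1$. Then $V(\iota_1)/\Delta\asymp N^{1-\alpha}$ for $\alpha<1$, and $V(\iota_1)/\Delta\asymp\log N$ for $\alpha=1$. By Step 1 and Lemma \ref{lem_quad}, $S_{11}$ has the same order with probability tending to one. So the first rule applies and is consistent.

Let $\alpha>1$. By \eqref{Gformula}, the variance of a $q$th difference of $\bar u_l$, divided by $\Delta$, tends to $\binom{2q-2}{q-1}$ for each $l$. Step 1, Lemma \ref{lem_quad} and dominated convergence give
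\begin{equation*}
(S_{11},S_{22},S_{12})\to(\ee^{-\zeta/4}K_1,\ \ee^{-3\zeta/4}K_1,\ \ee^{-\zeta/2}K_2)
\end{equation*}
in probability, uniformly in $\vartheta$. So the second rule applies, and $(\widehat K_1,\widehat K_2)\to(K_1,K_2)$. The map $(K_1,K_2)$ is continuous and injective, and the sublevel sets of $K_1$ in the domain of minimization are compact. Consistency follows. \qed

\subsection{Auxiliary results}\label{aux}
The next lemma makes the lower bounds uniform over designs. Applying Tur\'an's lemma \cite{Naz} to the $4k$ exponentials involved would give the exponent $4k-1$. To obtain $d$, we combine an interpolation bound of the kind due to Kergin \cite{Ker} with Markov's inequality. That inequality states that $\sup|g'|\le n^2\sup|g|$ on $[-1,1]$ for polynomials $g$ of degree at most $n$ \cite{BE}. The last step is a discrete inequality of Nikolskii type; see \cite{Erd} for continuous versions.

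\begin{lem}\label{lem_sine}
Take any design in [F] or [I] and any $c\in\mathbb R^k$. Let $p(l)=\sum_jc_js_l(\by_j)$. For all $n\ge k$ and $l\in\mathbb N^2$,
\begin{equation*}
p(l)^2\lesssim\Bigl(1+\frac{|l|}n\Bigr)^{2d}\frac1{n^2}\sum_{l'\in[n]^2}p(l')^2 ,
\end{equation*}
with a constant that depends only on $k$ and $b$. If $c\ne0$, the sum on the right is positive.
\end{lem}
\begin{proof}
(a) \emph{Interpolation.} Let $\mathcal K\subset[-1,1]^2$ be a square, $a_1,\dots,a_k\in\mathcal K$, and $g$ smooth. Some polynomial of degree at most $k-1$, with coefficients $\lesssim\|g\|_{C^{k-1}(\mathcal K)}$, agrees with $g$ at the $a_j$. This is clear for $k=1$. For $k>1$, write
\begin{equation*}
g(a)=g(a_k)+(a-a_k)\cdot\int_0^1(\operatorname{grad}g)(a_k+t(a-a_k))\,\dd t ,
\end{equation*}
and replace the two components of the integral by their interpolants at $a_1,\dots,a_{k-1}$.

(b) \emph{Growth from a fixed box.} Let $\phi_1,\phi_2\in\{\sin,\cos\}$. For arbitrary real numbers $c_j',y_j',z_j'$, put $F(\nu)=\sum_{j\le k}c_j'\phi_1(\pi\nu_1y_j')\phi_2(\pi\nu_2z_j')$. In setting [I], assume also that all $y_j'$ and $z_j'$ are at distance at least $b/2$ from $\mathbb Z$. We claim that
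\begin{equation}\label{box}
|F(\nu)|\lesssim(1+|\nu|)^d\max_{\nu'\in\{0,\dots,k\}^2}|F(\nu')|,\qquad\nu\in\{0,1,\dots\}^2 .
\end{equation}
The Chebyshev polynomials satisfy $\cos(nx)=T_n(\cos x)$ and $\sin(nx)=\sin(x)U_{n-1}(\cos x)$, with $U_{-1}=0$. Hence $F(\nu)=\sum_jc_j''\mathcal P_\nu(a_j)$. Here $a_j=(\cos\pi y_j',\cos\pi z_j')$, the $c_j''$ do not depend on $\nu$, and $\mathcal P_\nu$ is a product of two Chebyshev polynomials. The $\mathcal P_{\nu'}$ with $\nu'\in\{0,\dots,k\}^2$ span all polynomials of degree at most $k-1$. By (a), it suffices to show that $\|\mathcal P_\nu\|_{C^{k-1}(\mathcal K)}\lesssim(1+|\nu|)^d$.

In [F], take $\mathcal K=[-1,1]^2$. Since $|T_n|\le1$ and $|U_{n-1}|\le n$, Markov's inequality gives the exponent $2+2(k-1)=2k$. In [I], take $\mathcal K=[-\cos\frac{\pi b}2,\cos\frac{\pi b}2]^2$. Differentiating $\cos(n\arccos x)$ and $\sin(n\arccos x)/\sqrt{1-x^2}$ gives the exponent $k-1$. This proves \eqref{box}, and with it the stated inequality for $k\le n\le5k$.

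(c) \emph{Change of scale.} Write $\by_j=(y_j,z_j)$, and extend $p$ to $\mathbb Z^2$ by its formula. Given $n\ge1$, we choose an integer $m$ with $n\lesssim m\le n$. In [F], take $m=n$.

In [I], divide $(\mathbb R/\mathbb Z)^{2k}$ into $n_0=\lceil2/b\rceil^{2k}$ cubes of side at most $b/2$. One cube contains $i(\by_1,\dots,\by_k)$ for at least $n/n_0$ values $i\in[n]$. Let $m-1$ be the difference between the largest and the smallest of these values. Then $n/n_0\le m\le n$, and all $(m-1)y_j$ and $(m-1)z_j$ are within $b/2$ of $\mathbb Z$. So all $my_j$ and $mz_j$ are at distance at least $b/2$ from $\mathbb Z$.

Write $l=m\nu+r$ with $r\in\{0,\dots,m-1\}^2$. Split the function $\nu\mapsto p(m\nu+r)$ into its four parts that are even or odd in each of $\nu_1$ and $\nu_2$. By the addition formula, each part has the form treated in (b), with the nodes $m\by_j$. Hence
\begin{equation}\label{scale}
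|p(l)|\lesssim(1+|l|/n)^d\max_{|l'|_\infty\le(k+1)n}|p(l')| .
\end{equation}

(d) \emph{From the maximum to the mean square.} The function $p$ is a combination of $4k$ characters of $\mathbb Z^2$. For any $l',\nu\in\mathbb Z^2$, the sequence $j\mapsto p(l'+j\nu)$ thus satisfies a linear recurrence of order $4k$ whose characteristic roots have modulus one. Consequently,
\begin{equation*}
|p(l')|\le\sum_{j=1}^{4k}\binom{4k}j|p(l'+j\nu)| .
\end{equation*}
Square this, average over $\nu\in[n]^2$, and use that $p$ is odd in each coordinate. The squared maximum in \eqref{scale} is then $\lesssim n^{-2}\sum_{l'\in[(5k+1)n]^2}p(l')^2$. Replacing $n$ by $\lfloor n/(5k+1)\rfloor$ proves the inequality for $n>5k$.

Finally, if $p$ vanishes on $[k]^2$, it vanishes everywhere by \eqref{box}. Then $\sum_jc_js_{1,1}(\by_j)g(\cos\pi y_j,\cos\pi z_j)=0$ for every polynomial $g$. Since the $\by_j$ are distinct points of $D$, this forces $c=0$.
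\end{proof}

For $\lambda>0$, let $G(\lambda)$ be the covariance matrix of the $N$ increments of $\int_0^t\ee^{-\lambda(t-s)}\dd w(s)$ over the intervals $[t_{i-1},t_i]$. Let $\overline G(\lambda)$ be the corresponding matrix for the stationary process.

\begin{lem}\label{lem_ou}
\begin{enumerate}
\item[(1)] $G(\lambda)\le\overline G(\lambda)\le2(\Delta\wedge\lambda^{-1})I$ and $\pm\lambda G'(\lambda)\le2G(\lambda)$.
\item[(2)] $G(\lambda)\ge\Delta(1+\lambda)^{-2}I$. Suppose that $[N]$ is cut into intervals of at most $m$ integers and that $\lambda m\Delta\le1/4$. Then $f^\TT G(\lambda)f\ge\Delta|f|^2/4$ for every $f\in\mathbb R^N$ with sum zero on each interval.
\item[(3)] With $h=|i-i'|+1$,
\begin{equation*}
|(G(\lambda)-\Delta I)_{ii'}|\lesssim\frac\Delta h\min\{\lambda h\Delta,1\},\qquad
|\lambda G'(\lambda)_{ii'}|\lesssim\frac\Delta h\min\{\lambda h\Delta,(\lambda h\Delta)^{-1}\}.
\end{equation*}
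\end{enumerate}
\end{lem}
\begin{proof}
Put $x=\lambda\Delta$ and $\varphi_n(x)=(1-\ee^{-x})^2\ee^{-nx}/(2x)$. The process started at zero has covariance $(\ee^{-\lambda|t-s|}-\ee^{-\lambda(t+s)})/(2\lambda)$. Therefore
\begin{equation}\label{Gformula}
\frac{\overline G_{ii'}}\Delta=\frac{1-\ee^{-x}}x\mathbf 1_{\{i=i'\}}-\varphi_{h-2}(x)\mathbf 1_{\{i\ne i'\}},\qquad
G_{ii'}=\overline G_{ii'}-\Delta\varphi_{i+i'-2}(x).
\end{equation}
The matrix $\overline G-G$ is nonnegative of rank one. The absolute row sums of $\overline G$ are at most $2\Delta(1-\ee^{-x})/x$. This proves the first part of (1).

We have $|\varphi_n(x)|+|x\varphi_n'(x)|\lesssim(x\wedge x^{-1})\ee^{-nx/2}$. For $n\ge(h-2)\vee0$, this is $\lesssim h^{-1}\min\{hx,(hx)^{-1}\}$, and both indices in \eqref{Gformula} lie in that range. The function $\varphi(x)=(1-\ee^{-x})/x$ satisfies $|\varphi-1|\lesssim x\wedge1$ and $|x\varphi'|\lesssim x\wedge x^{-1}$. This proves (3).

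Identify $f\in\mathbb R^N$ with a step function on $[0,1]$, so that $\|f\|_{L^2}^2=\Delta|f|^2$. Let $\mathcal V_\lambda f(s)=\int_s^1\ee^{-\lambda(t-s)}f(t)\,\dd t$. Then $\|\mathcal V_\lambda\|\le1\wedge\lambda^{-1}$, and the It\^o isometry gives
\begin{equation*}
f^\TT G(\lambda)f=\|\mathcal T_\lambda f\|_{L^2}^2,\qquad\mathcal T_\lambda=I-\lambda\mathcal V_\lambda=(I+\lambda\mathcal V_0)^{-1}.
\end{equation*}
The identity $\pd_\lambda\mathcal T_\lambda=-\mathcal V_\lambda\mathcal T_\lambda$ proves the second part of (1). The bound $\|\mathcal T_\lambda^{-1}\|\le1+\lambda$ proves the first part of (2).

If $f$ has sum zero on each interval, then $F(t)=\int_0^tf$ satisfies $F(1)=0$ and $\|F\|_{L^2}\le m\Delta\|f\|_{L^2}$. Integration by parts gives $\mathcal V_\lambda f=-F+\lambda\mathcal V_\lambda F$. Hence $\|\lambda\mathcal V_\lambda f\|_{L^2}\le\|f\|_{L^2}/2$, which completes (2).
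\end{proof}

\begin{lem}\label{lem_riem}
Let $F\in C^1([0,\infty)^2)$ satisfy $|F|+|\operatorname{grad}F|\lesssim(1+|\xi|)^{2d}$, and let $\Lambda\subset\mathbb N^2$ be a class modulo $2\mathbb Z^2$. Uniformly in $\tau\in(0,1]$ and $h\ge1$,
\begin{equation*}
\tau\sum_{l\in\Lambda}(\tau\mu_l)^{-\alpha}F(\pi\sqrt\tau\,l)g_h(\tau\lambda_l)
=\frac1{4\pi^2}\int_{(0,\infty)^2}|\xi|^{-2\alpha}F(\xi)g_h(\theta_2|\xi|^2)\,\dd\xi+\OO(\sqrt\tau).
\end{equation*}
\end{lem}
\begin{proof}
Uniformly in $h\ge1$, we have $|g_h(x)|+|xg_h'(x)|\lesssim x^{2q-1}\ee^{-x/2}$. Also $2q-2>\alpha$. Put $\xi=\pi\sqrt\tau\,l$. The numbers $\tau\mu_l$ and $\tau\lambda_l$ are comparable to $|\xi|^2$, and they differ from $|\xi|^2$ and $\theta_2|\xi|^2$ by $\OO(\tau)$. By the mean value theorem, replacing them changes each summand by $\OO(\tau\ee^{-c_2|\xi|^2})$ for some $c_2>0$. The left side thus changes by $\OO(\tau)$.

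What remains is a Riemann sum over squares of side $2\pi\sqrt\tau$ that tile the quadrant. The gradient of the integrand is $\OO(\ee^{-c_2|\xi|^2})$, so the error of this sum is $\OO(\sqrt\tau)$.
\end{proof}

\begin{lem}\label{lem_id}
Let $d\ge1$ and $\rho_h=\Psi_h/\Psi_1$. For $(\alpha,\theta),(\alpha',\theta')\in\Xi_\alpha\times\Xi_{\theta_2}$,
\begin{equation*}
|\alpha-\alpha'|^2+|\theta-\theta'|^2\lesssim\sum_{h\ge1}2^{-h}\bigl(\rho_h(\alpha,\theta)-\rho_h(\alpha',\theta')\bigr)^2 .
\end{equation*}
\end{lem}
\begin{proof}
Define $\Phi$ by $\Phi(r^2)=\int_0^{\pi/2}P(r\cos t,r\sin t)\,\dd t$. Since $P$ is even and entire, $\Phi$ is entire. It is bounded on $[0,\infty)$, vanishes at $0$, and is not identically zero. So it is not a monomial, and it has nonzero Taylor coefficients of two different orders $n_1$ and $n_2$. In polar coordinates,
\begin{equation*}
\Psi_h(\alpha,\theta)=\frac{\theta^{\alpha-1}}{2\pi^2}\int_0^\infty x^{-\alpha}\Phi(x/\theta)g_1(x)\ee^{-(h-1)x}\,\dd x .
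\end{equation*}
By dominated convergence, $\rho=(\rho_h)_h$ is a $C^1$ map into the $\ell^2$ space with weights $2^{-h}$. By the Weierstrass theorem, an integrable function on $(0,\infty)$ is determined by its integrals against $\ee^{-(h-1)x}$, $h\ge1$.

Suppose that $\rho(\alpha,\theta)=\rho(\alpha',\theta')$. Then $x^{-\alpha}\Phi(x/\theta)$ is a positive multiple of $x^{-\alpha'}\Phi(x/\theta')$. The orders at $x=0$ give $\alpha=\alpha'$. The coefficients of orders $n_1$ and $n_2$ then give $\theta=\theta'$. So $\rho$ is injective.

Suppose that the derivative of $\rho$ vanishes in a direction $(a_1,a_2)$. The derivative of $(\Psi_h)_h$ in that direction is then a multiple of $(\Psi_h)_h$. Hence, for some constant $a_3$,
\begin{equation*}
(a_3-a_1\log x)\Phi(x/\theta)=a_2\theta^{-2}x\Phi'(x/\theta),\qquad x>0 .
\end{equation*}
Dividing by $\Phi(x/\theta)$ and letting $x\downarrow0$ gives $a_1=0$. The Taylor coefficients then give $a_3\theta=a_2n_1=a_2n_2$, so $a_2=0$.

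Thus $\rho$ is an injective $C^1$ map with injective derivative on a compact convex set. Its inverse is therefore Lipschitz.
\end{proof}

\end{document}
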